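# The value of loops in depth-based short-sighted stochastic shortest path problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Probabilistic planning, Stochastic Shortest Path Problems, Replanning, Loop erasure

## Abstract

A depth-$t$ short-sighted Stochastic Shortest Path Problem (SSP) keeps the states within $t$ actions of the current one but, unlike $t$-step look-ahead, leaves the horizon unbounded. Trevizan and Veloso observed that loops can therefore make it more informative than look-ahead. We ask by how much.

First, for every SSP and every fixed proper policy, we bound the expected number of replanning episodes through the loops erased from the trajectory. A loop of width (round-trip diameter) $w\le t/3$ is charged $18(w/t)^2$ episodes, whatever its length, and every other action is charged $3/t$.

Second, suppose that the optimal policy is unique, that its loops have width at most $\ell\ge2$, and that value iteration converges with asymptotic factor $e^{-\lambda}$. We prove that (i) in the worst case, one sweep of short-sighted backups is asymptotically worth $\Theta(t\max\{1,\min\{t/\ell,1/\sqrt{\lambda\ell}\}\})$ sweeps of Bellman backups; and (ii) as $t\to\infty$, the worst-case convergence rate per unit of depth tends to the positive root $\theta$ of $(\ell-1)e^{\theta}+e^{-(\ell-1)\theta}=\ell e^{\lambda}$. For $\ell=2$, this is the rate of Chebyshev acceleration. A finite-time bound holds without uniqueness when the iteration starts from an upper bound. None of the results assumes reversibility.

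## 1. Introduction

In a Stochastic Shortest Path Problem (SSP) [4], an agent chooses actions with random outcomes and must reach a goal at minimum expected cost. When the state space is too large to handle at once, the agent can solve a small problem around its current state, act on the solution, and repeat. In this article, we measure how much one such local problem accomplishes.

One way to build the local problem is look-ahead, which cuts every trajectory after $t$ actions. Trevizan and Veloso [16] proposed a different cut. Their depth-based short-sighted SSP stops a trajectory only when it reaches distance $t$ from its first state, so a trajectory with loops can last much longer than $t$ actions. They proved that, for monotonic admissible heuristics, the resulting lower bound is at least as tight as that of look-ahead. They also identified *unavoidable loops* as a reason for it to be strictly tighter.

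Their guarantees do not quantify this advantage. Their planner, SSiPP, is guaranteed $t$ actions between replanning episodes, which look-ahead also provides. In general no more can be guaranteed, as one long directed cycle shows. The question is therefore which loops help, and by how much.

We show that the answer depends on the *width* of a loop, the largest round-trip distance between two of its states. For any fixed proper policy, Theorem 4 bounds the expected number of replanning episodes by charging $O(w^2/t^2)$ to each erased loop of width $w\le t/3$ and $O(1/t)$ to each remaining action. The constants are universal. In particular, they do not depend on the transition probabilities or on the branching factor.

We then compare the convergence of short-sighted backups with that of Bellman backups. Suppose that the optimal policy is unique, that its loops have width at most $\ell$, and that each sweep of value iteration asymptotically multiplies the error by $e^{-\lambda}$. For $\lambda\ell\le1$, Theorems 8 and 12 determine the worst case up to universal constants:

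| Depth | Bellman sweeps that one short-sighted sweep is asymptotically worth |
|---|---|
| $t\le \ell$ | $t$ |
| $\ell\le t\le\sqrt{\ell/\lambda}$ | $t^2/\ell$ |
| $t\ge\sqrt{\ell/\lambda}$ | $t/\sqrt{\lambda\ell}$ |

Look-ahead is worth exactly $t$ in all three rows. As $t\to\infty$, we also obtain the exact leading constant.

These results count subproblems, not the time needed to solve them. For SSiPP itself, they describe the long-run behavior when the optimal policy is unique, and not the first trials.

Section 2 fixes the notation and discusses related work. Section 3 relates loops to replanning. Section 4 applies this relation to short-sighted backups and to SSiPP. Section 5 constructs the problems that match our bounds, and Section 6 concludes.

## 2. Background and related work

We first recall short-sighted SSPs (Section 2.1) and then review the closest earlier results (Section 2.2).

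### 2.1. Short-sighted stochastic shortest path problems

An SSP $\mathbb S=\langle\mathsf S,s_0,\mathsf G,\mathsf A,P,C\rangle$ has $n$ states $\mathsf S$, an initial state $s_0$, terminal goal states $\mathsf G$, finitely many actions $\mathsf A$, transition probabilities $P(s'|s,a)$, and positive costs $C(s,a,s')$. A policy assigns an action to every nongoal state. We call it *proper* if it reaches $\mathsf G$ with probability 1 from every state, and we assume throughout that a proper policy exists.

Value functions are finite, nonnegative and zero on $\mathsf G$, and $\|\cdot\|$ is the maximum norm. The Bellman operator is defined on nongoal states by
$$(BV)(s)=\min_{a}\sum_{s'}P(s'|s,a)\,[C(s,a,s')+V(s')].$$
Its unique fixed point is the optimal value function $V^*$, and $B^kV\to V^*$ for every $V$ [4]. A policy is *optimal* if it attains this minimum for $V^*$ in every nongoal state. Optimal policies are proper. A value function $H$ is *admissible* if $H\le V^*$ and *monotonic* if $H\le BH$.

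Let $\delta(s,s')$ be the least number of actions that can lead from $s$ to $s'$ with positive probability. This distance satisfies the triangle inequality but need not be symmetric.

**Definition 1** *(Short-sighted SSP [16]).* Given a state $s$, a depth $t\ge1$ and a value function $V$, the SSP $\mathbb S_{s,t}$ has the states $s'$ with $\delta(s,s')\le t$. Each nongoal state $s'$ with $\delta(s,s')=t$ becomes an *artificial goal*, and entering it costs an extra $V(s')$.

We write $(T_tV)(s)$ for the optimal cost of $\mathbb S_{s,t}$ from $s$. One application of $T_t$ is a *sweep* of short-sighted backups, and $B^t$ is the corresponding look-ahead operator.

**Theorem 1** *([16, Theorem 4]).* *If $H$ is admissible and monotonic, then $B^tH\le T_tH\le V^*$.*

SSiPP keeps a table $V$ of values. At the current state $s$, the *root*, it solves $\mathbb S_{s,t}$. It writes into the table the optimal values of the nonterminal states of $\mathbb S_{s,t}$ that the resulting policy can reach. It then follows that policy, and replans if it arrives at an artificial goal. A *trial* runs from $s_0$ to $\mathsf G$, and the table is kept between trials.

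**Definition 2** *(Replanning episodes).* Let $X_0,\dots,X_\sigma$ be a trajectory of a proper policy $\pi$, where $\sigma$ is the time at which $\mathsf G$ is reached. Put $\tau_0=0$. Let $\tau_{k+1}$ be the first time $i$ with $\tau_k<i<\sigma$ and $\delta(X_{\tau_k},X_i)=t$, if there is one. The number of replanning episodes $N$ is the largest $k$ for which $\tau_k$ exists.

The subscript in $E_s$ and $\Pr_s$ indicates that $X_0=s$. Let $P_\pi$ be the transition matrix of $\pi$ on the nongoal states, and let $Q(s,s')=\Pr_s(N\ge1,\,X_{\tau_1}=s')$. The strong Markov property gives $(Q^k\mathbf 1)(s)=\Pr_s(N\ge k)$. Writing $\operatorname{spr}$ for the spectral radius, define
$$\lambda=-\ln\operatorname{spr}(P_\pi),\qquad \lambda_t=-\ln\operatorname{spr}(Q).$$
Consecutive episodes are at least $t$ actions apart, so
$$N\le\sigma/t\qquad\text{and}\qquad\lambda_t\ge\lambda t. \tag{1}$$

### 2.2. Related work

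SSiPP extends Real Time Dynamic Programming (RTDP) [2]. The iteration bound for its labeled version [16, Corollary 12] is that of Labeled RTDP [5] and does not involve $t$. For finite-horizon problems, Efroni, Ghavamzadeh and Mannor [9] showed that look-ahead divides the regret bound of RTDP by its depth. The gains studied here come on top of those of look-ahead.

Square-root speedups of value iteration have been obtained by extrapolation. Goyal and Grand-Clément [10] proved one for the evaluation of a reversible policy. Akian et al. [1] replaced reversibility by conditions on the spectrum. Cowal, Marshall and Pollock [7] accelerated the power method with polynomials derived from mean-zero random walks. The walk with steps $+1$ and $-(\ell-1)$, which determines our exponent $\theta$, appears in their work for spectra inside a hypocycloid. We use no extrapolation and assume nothing about the nondominant eigenvalues.

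Solving overlapping subproblems is also the principle of Schwarz methods. For M-matrices, comparison theorems show that additional overlap does no harm [3]. For positive definite problems, the convergence factor improves exponentially with the overlap, at a rate controlled by the conditioning [15]. Our operators are nonlinear and nonsymmetric, and our bounds involve no condition number.

The closest probabilistic results limit the speed of Markov chains. The Varopoulos–Carne inequality [6,17] gives Gaussian bounds on the transition probabilities of reversible chains. Mathieu [12] extended it to chains whose stationary flow is a sum of cycles of bounded length. These bounds involve the stationary measure, and summing them over destinations introduces the size of a ball. Naor et al. [13] proved diffusive bounds without such factors for stationary reversible chains in trees and hyperbolic spaces. We know of no earlier bound that, like Theorem 4, has universal constants and needs neither reversibility nor stationarity.

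Our proofs use the standard decomposition of a walk along its loop erasure [11]. The overflow of Definition 4 is a weighted form of the tree erasure studied by Neveu [14].

## 3. Loops and replanning

Fix a proper policy $\pi$.

**Definition 3** *(Loop and width).* A *loop* $\gamma$ is a simple directed cycle of positive-probability transitions of $\pi$. Its *length* $|\gamma|$ is its number of transitions, and its *width* is
$$w(\gamma)=\max_{x,y\in\gamma}\,[\delta(x,y)+\delta(y,x)].$$

A self-loop has width 0, and every other loop satisfies $2\le w(\gamma)\le|\gamma|$. For instance, in the control of a birth–death process, every loop of every policy has width at most 2.

Every finite walk has a *last-exit decomposition*. If it starts at $x_0$, let $\omega_0$ be its part up to the last visit to $x_0$, let $x_1$ be the next state, and continue in the same way from $x_1$. The result is a simple path $x_0,x_1,\dots$ together with closed walks $\omega_i$ at $x_i$ that avoid $x_0,\dots,x_{i-1}$. The closed walks may be empty, and the correspondence is a bijection.

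We apply this decomposition recursively:

- A trajectory consists of a simple path with $L$ transitions and closed walks $\omega_0,\dots,\omega_{L-1}$.
- A closed walk at $x$ is a sequence of *excursions*, which are nonempty closed walks that visit $x$ only at their two ends.
- Decomposing the interior of an excursion gives a loop $(x,x_1,\dots,x_{j-1},x)$, its *spine*, with one closed walk attached at each of $x_1,\dots,x_{j-1}$.

Let $\mathcal L$ be the multiset of all the spines. These are the loops removed when each cycle of the trajectory is erased as soon as it closes. We have $L<n$ and $\sigma=L+\sum_{\gamma\in\mathcal L}|\gamma|$.

The spines hang from one another in trees, and only a tall branch can carry the agent far. The next definition measures what remains of these trees when their tips are cut off.

**Definition 4** *(Height and overflow).* Fix $h>0$ and $r\ge0$. The *size* $z(\gamma)$ of a loop is $w(\gamma)$ if $w(\gamma)\le r$, and $|\gamma|$ otherwise. The *height* $Y$ and the *overflow* $F$ are defined recursively, with empty sums and maxima equal to 0:

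- For a closed walk $\omega$ with excursions $\xi_i$, let $Y(\omega)=\max_iY(\xi_i)$ and $F(\omega)=\sum_iF(\xi_i)$.
- For an excursion $\xi$ with spine $\gamma$ and attached walks $\omega_i$, put $y=z(\gamma)+\max_iY(\omega_i)$. Let $Y(\xi)=\min\{y,h\}$ and $F(\xi)=(y-h)_++\sum_iF(\omega_i)$.

The overflow of the trajectory is $F=\sum_{i<L}F(\omega_i)$.

Lemma 2 shows that frequent replanning forces a large overflow. Lemma 3, the main technical step, shows that a Markov chain is unlikely to produce a large overflow from few narrow loops.

**Lemma 2.** *Every trajectory satisfies $(t-h-r)N\le L+F$.*

**Proof.** See Appendix A. □

**Lemma 3.** *Let $\mu>0$. For a loop $\gamma$ of length $j$ and size $z$, define*
$$\kappa(\gamma)=\mu z+j\ln\Big(1-\frac{(1-e^{-\mu z})(1-2z/h)_+}{j}\Big).$$
*Then $E_s\exp\big(\mu F-\sum_{\gamma\in\mathcal L}\kappa(\gamma)\big)\le1$ for every state $s$.*

**Proof.** See Appendix A. □

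**Theorem 4.** *For every SSP, proper policy, state $s$ and depth $t$,*
$$E_sN\le\frac3t\,E_s\Big[L+\sum_{\gamma\in\mathcal L:\;w(\gamma)>t/3}|\gamma|\Big]+\frac{18}{t^2}\,E_s\Big[\sum_{\gamma\in\mathcal L:\;w(\gamma)\le t/3}w(\gamma)^2\Big]. \tag{2}$$
*In particular, if all loops of the policy have width at most $\ell$, then*
$$E_sN\le\frac{3n}{t}+\frac{18\ell}{t^2}\,E_s\sigma. \tag{3}$$

**Proof.** Take $h=r=t/3$. Lemma 3 and Jensen's inequality give $\mu E_sF\le E_s\sum_{\gamma\in\mathcal L}\kappa(\gamma)$. There are finitely many different loops, and each has finite expected multiplicity because $E_s\sigma<\infty$. As $\mu\to0$,
$$\kappa(\gamma)/\mu\to z-z(1-2z/h)_+=\min\{z,2z^2/h\}.$$
Hence $E_sF\le E_s\sum_{\gamma\in\mathcal L}\min\{z(\gamma),6z(\gamma)^2/t\}$, and Lemma 2 gives (2).

If $\ell\le t/3$, then (3) follows from $w(\gamma)^2\le\ell|\gamma|$. Otherwise it follows from (1). □

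The erased loops in (2) cannot be replaced by an arbitrary decomposition of the flow into cycles, as used in [12]. Simple random walk on a 3-regular graph of girth above $2t$ has a flow made of cycles of length 2, yet it reaches distance $t$ in at most $3t$ steps on average.

Convergence rates depend on the tail of $N$. For the rest of the article, $\ell\ge2$ is an integer and
$$\varphi(\mu)=\frac{(\ell-1)e^{\mu}+e^{-(\ell-1)\mu}}{\ell}.$$
This function is strictly convex, with $\varphi(0)=1$ and $\varphi'(0)=0$. We use Bennett's lemma [8, Lemma 2.4.1] in the following form: if $EU=0$, $U\le1$ and $EU^2\le\ell-1$, then $Ee^{\mu U}\le\varphi(\mu)$ for all $\mu\ge0$.

**Theorem 5.** *Let all loops of a proper policy have width at most $\ell$. For $h,\mu>0$, put $b=\varphi(\mu)+4\varphi'(\mu)/h$. If $E_xb^\sigma<\infty$ for all states $x$, then*
$$E_s\,e^{\mu(t-\ell-h)N}\le e^{\mu n}\,E_s\,b^{\sigma}.$$

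**Proof.** Take $r=\ell$, so that the size of each loop is its width. We claim that $\kappa(\gamma)\le|\gamma|\ln b$. For a self-loop this holds because $\kappa(\gamma)=0$ and $b\ge1$. Any other loop has length $j$ and size $z$ with $2\le z\le\min\{j,\ell\}$, and
$$e^{\kappa(\gamma)/j}\le e^{\mu z/j}\Big(1-\frac{1-e^{-\mu z}}{j}\Big)+\frac{2z}{hj}\,e^{\mu z/j}(1-e^{-\mu z}).$$

The first term is $Ee^{\mu U}$, where $U$ equals $z/j-z$ with probability $1/j$ and $z/j$ otherwise. Here $EU=0$ and $U\le1$. Since $(j-1)/j^2$ decreases for $j\ge2$, we also have $EU^2=z^2(j-1)/j^2\le z-1\le\ell-1$. So the first term is at most $\varphi(\mu)$. The second term is at most $2e^\mu(1-e^{-\mu\ell})/h\le4\varphi'(\mu)/h$. This proves the claim, and Lemmas 2 and 3 yield
$$E_s\big[e^{\mu(t-\ell-h)N}\,b^{-\sigma}\big]\le e^{\mu n}. \tag{4}$$

To remove the factor $b^{-\sigma}$, we use a Doob transform. Let $u(x)=E_xb^\sigma$, and multiply the probability of each transition $x\to y$ of $\pi$ by $b\,u(y)/u(x)$. The new probabilities sum to 1 and have the same support. Thus $\delta$ and the loops are unchanged, and $\pi$ is still proper. The probability of each complete trajectory from $s$ is multiplied by $b^\sigma/u(s)$. Inequality (4) for the new SSP is therefore the statement of the theorem. □

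**Corollary 6.** *Let all loops of a proper policy have width at most $\ell$, and let $t\ge2\ell$. Suppose that $0<\eta\le1$ and that $E_x(1+\eta)^\sigma<\infty$ for all $x$. Then, with $\mu=\frac1{32}\min\{\eta t/\ell,\sqrt{\eta/\ell}\}$,*
$$\Pr\nolimits_s(N\ge k)\le e^{\mu(n-kt/4)}\,E_s(1+\eta)^\sigma .$$

**Proof.** Take $h=t/4$, so that $t-\ell-h\ge t/4$. Since $\varphi''\le\ell e^\mu$ on $[0,\mu]$,
$$b-1\le\ell e^\mu\Big(\frac{\mu^2}{2}+\frac{16\mu}{t}\Big)\le e^{1/32}\Big(\frac{\eta}{2048}+\frac\eta2\Big)\le\eta .$$
Apply Theorem 5 and Markov's inequality. □

## 4. Convergence of short-sighted planning

We now move from a fixed policy to optimization. The link is that the error of $T_t$ is propagated by the matrix $Q$ of an optimal policy.

**Proposition 7.** *Let $\pi^*$ be an optimal policy, with associated $Q$, $\lambda$ and $\lambda_t$.*

*(i) If $V\ge V^*$, then $0\le T_t^kV-V^*\le Q^k(V-V^*)$.*

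*(ii) If $\pi^*$ is the only optimal policy, then every value function $V$ satisfies*
$$\limsup_{k}\|T_t^kV-V^*\|^{1/k}\le e^{-\lambda_t},\qquad \limsup_{k}\|B^{tk}V-V^*\|^{1/k}\le e^{-\lambda t}.$$
*Both are equalities for $V=(1-\eta)V^*$ with $\eta>0$ small enough.*

**Proof.** With heuristic $V^*$, the values $V^*$ solve the Bellman equations of $\mathbb S_{s,t}$ at its nonterminal states. So $T_tV^*=V^*$, and $\pi^*$ is optimal in $\mathbb S_{s,t}$. Replacing the heuristic by $V$ changes the cost of each proper policy of $\mathbb S_{s,t}$ by the expectation of $V-V^*$ at its final state. Hence $T_t$ preserves order and
$$T_tV-V^*\le Q(V-V^*). \tag{5}$$
This proves (i).

Each $B^{tk}0$ is admissible and monotonic, so Theorem 1 and induction give $T_t^k0\ge B^{tk}0$. Therefore
$$B^{tk}0\le T_t^kV\le T_t^k\max\{V,V^*\},$$
and $T_t^kV\to V^*$ for every $V$.

Now let $\pi^*$ be unique. With heuristic $V^*$, a policy of $\mathbb S_{s,t}$ that departs from $\pi^*$ with positive probability is strictly worse than $\pi^*$. There are finitely many roots and policies, so (5) is an equality in a ball around $V^*$. The iterates eventually enter this ball, and they stay in it because $\|Q\|\le1$. This gives the first inequality of (ii). The case of equality follows from $\|Q^kV^*\|^{1/k}\to\operatorname{spr}(Q)$, as $V^*$ is positive on the nongoal states.

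The same argument applies to $B$, since $BV-V^*=P_{\pi^*}(V-V^*)$ near $V^*$. □

### 4.1. The asymptotic rate

When the optimal policy is unique, Proposition 7 shows that one short-sighted sweep is asymptotically worth $\lambda_t/\lambda$ Bellman sweeps. For $0<\lambda<\infty$, let $\theta>0$ be the solution of $\varphi(\theta)=e^\lambda$, and let
$$M=\max\Big\{\lambda t,\ \min\Big\{\frac{\lambda t^2}{\ell},\ t\sqrt{\frac\lambda\ell}\Big\}\Big\}.$$

**Theorem 8.** *If all loops of a proper policy have width at most $\ell$ and $\lambda<\infty$, then $\lambda_t\ge M/128$. If, in addition, $\theta(t-\ell)>4$, then*
$$\lambda_t\ge\Big(\sqrt{\theta(t-\ell)}-2\Big)^2 .$$

**Proof.** If $t<2\ell$ or $\lambda>1$, then $M\le2\lambda t$, and (1) gives the first claim. Otherwise apply Corollary 6 with $\eta=\lambda$. The expectations are finite because $1+\lambda<e^\lambda$. We obtain
$$\lambda_t\ge\frac{\mu t}{4}=\frac1{128}\min\Big\{\frac{\lambda t^2}{\ell},\ t\sqrt{\frac\lambda\ell}\Big\},$$
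which together with (1) gives the first claim.

For the second claim, take $h=2\sqrt{(t-\ell)/\theta}$ and $\mu=\theta-4/h$. Then $\mu>0$ and $h<t-\ell$. By strict convexity,
$$b=\varphi(\mu)+\frac4h\varphi'(\mu)<\varphi(\theta)=e^\lambda,$$
so $E_xb^\sigma<\infty$ for all $x$. Theorem 5 and Markov's inequality give
$$\lambda_t\ge(\theta-4/h)(t-\ell-h)=\big(\sqrt{\theta(t-\ell)}-2\big)^2. \qquad\square$$

For fixed $\ell$ and $\lambda\to0$, we have $\theta\sim\sqrt{2\lambda/(\ell-1)}$. For $\ell=2$, the equation for $\theta$ is $\cosh\theta=e^\lambda$. This is the rate per step of Chebyshev acceleration for a symmetric matrix of spectral radius $e^{-\lambda}$.

### 4.2. Starting from an upper bound

When the iteration starts above $V^*$, uniqueness is unnecessary and the bound is not asymptotic. Only the loops of one optimal policy matter.

**Theorem 9.** *Let $\pi^*$ be any optimal policy, $V\ge V^*$ and $0<\epsilon<1$. Then $\|T_t^kV-V^*\|\le\epsilon\|V-V^*\|$ in each of the following cases:*

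*(i) $k\ge\lceil e\bar N\rceil\lceil\ln(1/\epsilon)\rceil$, where $\bar N$ is the maximum over $s$ of the right-hand side of (2) for $\pi^*$;*

*(ii) all loops of $\pi^*$ have width at most $\ell$, $t\ge2\ell$, and, with $D=\max_sE_s\sigma$,*
$$k\ge\frac{4n}{t}+256\max\Big\{\frac{\ell D}{t^2},\frac{\sqrt{\ell D}}{t}\Big\}\ln\frac2\epsilon .$$

**Proof.** By Proposition 7(i), it suffices to show that $\|Q^k\|=\max_s\Pr_s(N\ge k)\le\epsilon$. In case (i), Markov's inequality gives $\|Q^{\lceil e\bar N\rceil}\|\le1/e$, and the norm is submultiplicative.

In case (ii), we use Khas'minskii's argument. Put $\eta=1/(2D)$, $\sigma_m=\min\{\sigma,m\}$ and $u_m=\max_sE_s(1+\eta)^{\sigma_m}$. We have
$$(1+\eta)^{\sigma_m}=1+\eta\sum_{0\le i<\sigma_m}(1+\eta)^{\sigma_m-1-i}.$$
The Markov property at each time $i$ gives $u_m\le1+\eta Du_m$, so $u_m\le2$. Hence $E_s(1+\eta)^\sigma\le2$, and Corollary 6 gives $\|Q^k\|\le2e^{\mu(n-kt/4)}$. The claim follows because $\mu t/4\ge\frac1{256}\min\{t^2/(\ell D),\,t/\sqrt{\ell D}\}$. □

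For comparison, suppose that every action reaches the goal with probability $1/D$. Then $B^t$ multiplies a constant error by exactly $(1-1/D)^t$, whatever the loops are.

The next example shows that the speedup can disappear if the optimal policy is not unique and the iteration starts from below.

**Example 1** *(Corridor with ties).* The nongoal states are $0,\dots,2t$. Two actions of cost 1 try to move left and right, and a move off the corridor leaves the state unchanged. Each action makes its move with probability $\rho<1$ and otherwise reaches the goal. Every policy is optimal, and every loop has width at most 2.

Let $V=V^*-\eta$ on the nongoal states, with $\eta>0$ small. The optimal policy of $\mathbb S_{s,t}$ maximizes the probability of reaching an artificial goal, so it walks straight to one. Thus $T_tV=B^tV=V^*-\rho^t\eta$.

### 4.3. Replanning in SSiPP

SSiPP changes its policy as it learns. In the long run, however, its replanning is governed by Theorem 4. The convergence step below is in the spirit of [2] and [16, Theorem 10], and we include it for completeness.

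**Proposition 10.** *Suppose that the optimal policy $\pi^*$ is unique, that the initial table is admissible, and that short-sighted SSPs are solved exactly. Then the average number of replanning episodes per trial of SSiPP converges almost surely to $E_{s_0}N$, computed for $\pi^*$.*

**Proof.** The table always lies between $0$ and $V^*$. Call a pair (root, short-sighted policy) *recurrent* if it is used infinitely often. Eventually only recurrent pairs are used. Let $R$ be the set of states whose entries they write. Almost surely, every artificial goal that a recurrent pair can reach becomes a root infinitely often, and so belongs to $R$.

Let $a=\min_{x\in R}\liminf V(x)/V^*(x)\le1$. A recurrent pair writes at $x$ the value $c+EV(X')$. Here $X'$ is the final state of its policy from $x$, and $c$ is the expected cost of the actions that lead there. We have $c+EV^*(X')\ge V^*(x)$ and $c\ge c_{\min}>0$, where $c_{\min}$ is the least cost of a transition. Consequently, for every $x\in R$,
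$$\liminf V(x)\ge aV^*(x)+(1-a)c_{\min}.$$
This forces $a=1$, so $V\to V^*$ on $R$.

Every recurrent pair with root $s$ therefore satisfies $c+EV^*(X')=V^*(s)$, which means that it executes only optimal actions. Couple each trial with an independent run of $\pi^*$, using the same outcomes for as long as the actions agree. Almost surely all trials end, and all but finitely many coincide with their coupled runs. The strong law of large numbers completes the proof. □

## 5. Worst-case problems

We present three families of problems (Section 5.1) and use them to show that our bounds are tight (Section 5.2).

### 5.1. Domains

Fix $0<\lambda<\infty$ and put $\rho=e^{-\lambda}$. Each problem is built from a Markov chain and has a single action, of cost 1. With probability $\rho$ the action makes one step of the chain, and otherwise it reaches the goal. Thus $\operatorname{spr}(P_\pi)=\rho$. In all three families, every loop has length at most $\ell$.

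**Ring.** The chain is a directed cycle of $\ell$ states.

**Chain of rings.** Let $a=\lfloor\ell/2\rfloor$ and $m=\lceil t/a\rceil$. There are junctions $0,\dots,2m$. Consecutive junctions are joined by two internally disjoint one-way paths of length $a$, one in each direction. At a junction, the chain chooses an outgoing path uniformly.

**Tree of rings of depth $m$.** The states are the words of length at most $m$ over $\{1,\dots,\ell-1\}$. Each word $v$ shorter than $m$ carries the ring $v\to v1\to\cdots\to v(\ell-1)\to v$. For a nonempty word $v$, let $v^+$ be its successor on the ring of its parent. The empty word $o$ moves to the word $1$, and a word $v$ of length $m$ moves to $v^+$. Any other word $v$ moves to $v1$ with probability $1/\ell$ and to $v^+$ otherwise.

### 5.2. Results

**Lemma 11.** *(i) If $t<\ell$, the ring has $\lambda_t=\lambda t$. (ii) If $t\ge\ell$, the chain of rings has $\lambda_t\le60\lambda t^2/\ell$. (iii) For every $t$, the trees of rings satisfy $\limsup_{m\to\infty}\lambda_t\le\theta t$.*

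**Proof.** (i) Every row of $Q$ sums to $\rho^t$.

(ii) From any state, the underlying chain reaches a junction in fewer than $a$ steps. One of the two end junctions is at least $m$ rings away from that junction, so it is at distance at least $t$ from the starting state. Simple random walk on $\{0,\dots,2m\}$ hits a given end in at most $4m^2$ moves on average. The time $\tau$ to reach distance $t$ thus satisfies
$$E\tau\le a+4am^2\le 5am^2\le 20t^2/a\le60t^2/\ell.$$
By Jensen's inequality, each row sum $E\rho^\tau$ of $Q$ is at least $e^{-60\lambda t^2/\ell}$.

(iii) We first estimate the probability of a deep excursion. For a word $v$ of length $k\ge1$, let $f_k$ be the probability that the SSP passes from $v$ to $v^+$ before reaching the goal. Then $f_m=\rho$ and, for $k<m$,
$$f_k=\frac{\rho(1-1/\ell)}{1-(\rho/\ell)f_{k+1}^{\ell-1}} .$$
The right-hand side increases with $f_{k+1}$, and $e^{-\theta}$ is a fixed point because $\rho\,\varphi(\theta)=1$. Also $\rho\ge e^{-\theta}$, since $\varphi(\theta)\le e^\theta$. Hence $f_k\ge e^{-\theta}$ for all $k$.

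Let $d_k$ be the expected number of visits to words of length $m$ before the arrival at $v^+$, counted as zero if the passage fails. Then $d_m=\rho$. Conditioning on the first step gives
$$d_k=\frac\rho\ell\Big[(\ell-1)f_{k+1}^{\ell-2}d_{k+1}f_k+f_{k+1}^{\ell-1}d_k\Big].$$
So $d_k=f_k^2f_{k+1}^{\ell-2}d_{k+1}\ge e^{-\theta\ell}d_{k+1}$. The corresponding expectation for one excursion from $o$ back to $o$ is $\rho(\ell-1)f_1^{\ell-2}d_1\ge e^{-\theta\ell m}$.

Let $p_m$ be the probability that this excursion is completed and visits a word of length $m$. Completed excursions of length $i$ have total probability at most $\rho^i$, so
$$e^{-\theta\ell m}\le m^2p_m+\sum_{i>m^2}i\rho^i .$$
Thus $p_m\ge e^{-\theta\ell m}/(2m^2)$ for large $m$.

Next we count the replanning episodes in such an excursion. Suppose that a stretch of the trajectory leads from $x$ to a nongoal state $y$ and contains $\nu$ episodes after its first time step. Let $x'$ be the root in force at its start. Then $\delta(x',x)\le t$ and $\delta(x',y)\le(\nu+1)t$. Every step of the chain can be undone in $\ell-1$ steps, so $\delta(x,x')\le(\ell-1)t$. Therefore $\nu\ge\delta(x,y)/t-\ell$.

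A word $v$ of length $m$ has $\delta(o,v)+\delta(v,o)=\ell m$. So each of our excursions contains at least $\ell m/t-2\ell$ episodes. Since $k$ of them occur in a row with probability $p_m^k$, for large $m$ we have
$$\lambda_t\le\frac{\theta\ell m+\ln(2m^2)}{\ell m/t-2\ell},$$
and the right-hand side tends to $\theta t$. □

Let $\Lambda(\lambda,\ell,t)$ be the infimum of $\lambda_t$ over all SSPs with a unique optimal policy that has rate $\lambda$ and whose loops have width at most $\ell$.

**Theorem 12.** *For all $0<\lambda<\infty$, $\ell\ge2$ and $t\ge1$,*
$$\frac{M}{128}\le\Lambda(\lambda,\ell,t)\le\min\{60M,\ \theta t\}.$$
*Moreover, $\Lambda(\lambda,\ell,t)/t\to\theta$ as $t\to\infty$. The same statements hold if "width" is replaced by "length" in the definition of $\Lambda$.*

**Proof.** Theorem 8 gives the lower bound, and Lemma 11(iii) gives $\Lambda\le\theta t$. The second part of Theorem 8 then gives the limit.

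It remains to prove $\Lambda\le60M$. If $t<\ell$, use the ring. If $t\ge\ell$ and $\lambda t^2/\ell\le t\sqrt{\lambda/\ell}$, use the chain of rings. In the remaining case, $M=t\max\{\lambda,\sqrt{\lambda/\ell}\}$. For $y\ge0$,
$$(\ln\varphi)'(y)=\frac{(\ell-1)(1-e^{-\ell y})}{\ell-1+e^{-\ell y}}\ge\frac14\min\{1,\ell y\}.$$
Integrating over $[0,\theta]$ gives $\lambda\ge\frac18\min\{\theta,\ell\theta^2\}$, so $\Lambda\le\theta t\le8M$.

The last sentence holds because width never exceeds length and the three families have loops of length at most $\ell$. □

These families also show that both charges in Theorem 4 have the right order. In the chain of rings, the bound on the row sums of $Q$ gives $E_sN\ge(e^{60\lambda t^2/\ell}-1)^{-1}$, while $E_s\sigma=(1-e^{-\lambda})^{-1}$. As $\lambda\to0$, there are thus at least $\ell/(60t^2)$ episodes per action. In a directed cycle with more than $t$ states, the same limit is $1/t$.

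## 6. Conclusion

We quantified the advantage that short-sighted SSPs gain by leaving the horizon unbounded. For every fixed proper policy, narrow loops are charged quadratically in the expected number of replanning episodes. When the optimal policy is unique and its loops have bounded width, short-sighted backups of sufficient depth achieve a square-root acceleration of the asymptotic rate of value iteration. We determined their worst-case rate up to universal constants at every depth, and its exact leading term as the depth grows.

Two questions remain open. The first is the exact constant in the regime $\ell\ll t\ll\sqrt{\ell/\lambda}$. The second concerns the early iterations from an admissible heuristic. Example 1 shows that an optimistic planner can run straight to the artificial goals, so a speedup in that phase needs more than narrow loops.

## Appendix A. Proof of Lemmas 2 and 3

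**Proof of Lemma 2.** Consider a closed walk or an excursion at $x$, with height $Y$ and overflow $F$. Mark $k\ge1$ of its time steps, at which the states are $v_1,\dots,v_k$ in order. Its *tour length* is $\delta(x,v_1)+\delta(v_1,v_2)+\dots+\delta(v_k,x)$. We prove by induction along the recursive decomposition that
$$\text{tour length}\le F+Y+(h+r)(k-1). \tag{A.1}$$

This is clear if all marks are at $x$. Otherwise, consider the *pieces* of the walk: the excursions of a closed walk, or the closed walks attached to the spine of an excursion. In the second case, first discard any marks at the two ends, which leaves the tour length unchanged. Assign each mark to a piece that contains it, and suppose that $m\ge1$ pieces receive marks.

Let $F_i$ and $Y_i$ be the overflows and heights of the pieces. Since every $Y_i\le h$, the induction hypothesis bounds the sum of the $m$ tour lengths by
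$$\sum_iF_i+\max_iY_i+(h+r)(k-1)-r(m-1). \tag{A.2}$$
For a closed walk, the triangle inequality now gives (A.1).

For an excursion with spine $\gamma$, we must add to (A.2) the length of a tour from $x$ through the $m$ points of attachment. If $w(\gamma)>r$, this length is at most $|\gamma|=z(\gamma)$. Otherwise, returning to $x$ after each point bounds it by $m\,w(\gamma)\le z(\gamma)+r(m-1)$. In both cases (A.1) follows, because $\sum_iF_i+\max_iY_i+z(\gamma)=F+Y$.

Finally, mark the times $\tau_1,\dots,\tau_N$ of the trajectory. By (A.1), a closed walk $\omega_i$ with $k_i\ge1$ marks has tour length at most $F(\omega_i)+(h+r)k_i$. Joining these tours along the simple path gives
$$tN=\sum_{k=1}^N\delta(X_{\tau_{k-1}},X_{\tau_k})\le L+F+(h+r)N. \qquad\square$$

**Proof of Lemma 3.** We prove a stronger inequality that also keeps track of the height.

*Distributions.* The weight of a walk is the product of its transition probabilities. Let $U$ be a set of nongoal states, let $x\in U$, and let $q$ be the total weight of the excursions at $x$ inside $U$. Since $\pi$ is proper, $q<1$. A *random* excursion or closed walk at $x$ inside $U$ is drawn with probability proportional to its weight. The last-exit decomposition is a bijection under which weights multiply. Hence:

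- a random closed walk consists of $k$ independent random excursions with probability $(1-q)q^k$;
- given the spine $(x,x_1,\dots,x_{j-1},x)$ of a random excursion, the attached walks are independent random closed walks at $x_i$ inside $U\setminus\{x,x_1,\dots,x_{i-1}\}$;
- given the simple path of the trajectory, $\omega_0,\dots,\omega_{L-1}$ are likewise independent random closed walks.

For a closed walk or an excursion, let $W=\exp(\mu F-\sum\kappa(\gamma))$, where the sum is over all its spines. By the third item, it suffices to prove $EW\le1$ for every random closed walk.

*A test function.* For real $y$, let $p(y)=\min\{1,\max\{0,y/h\}\}$. Define $c>0$ and, for $y\ge0$, the function $g$ by
$$c\int_0^h\frac{2v}{h^2}\,e^{\mu v}\,dv=\mu,\qquad g(y)=1+c\int_0^ye^{\mu v}p(v)^2\,dv .$$
Integration by parts gives $\mu g(y)-g'(y)=\mu-c\int_0^ye^{\mu v}(p^2)'(v)\,dv$. This is nonnegative, and it vanishes for $y\ge h$. Therefore, for $y,z\ge0$,
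$$g(y+z)\le e^{\mu z}g(y),\qquad g(y)=e^{\mu(y-h)_+}\,g(\min\{y,h\}). \tag{A.3}$$

*The induction.* For a random closed walk, put $\alpha=EW$ and $\beta(y)=E[W;\,Y\le y]/\alpha$. We prove the following statements by induction on $|U|$:

**(a)** a random excursion inside $U$ satisfies $E[Wg(Y)]\le1$;

**(b)** a random closed walk inside $U$ satisfies
$$\alpha+\int_0^hg'(y)\Big(\frac1{\beta(y)}-1\Big)dy\le1 .$$

Here $\beta(y)>0$, because the empty closed walk has positive probability. Statement (b) implies $\alpha\le1$, which is what we need. It also implies
$$E[Wg(Y)]=\alpha+\alpha\int_0^hg'(y)(1-\beta(y))\,dy\le1. \tag{A.4}$$

*Statement (a) implies (b) for the same $U$.* If $q=0$, the closed walk is empty and (b) holds. Otherwise let $\nu(y)=E[W;\,Y\le y]$ for a random excursion. Statement (a) reads
$$\int_0^hg'(y)\,(\nu(h)-\nu(y))\,dy\le1-\nu(h). \tag{A.5}$$
In particular, $\nu(y)\le1$. With $m=q/(1-q)$, summing over the number of excursions gives
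$$\alpha\beta(y)=\sum_{k\ge0}(1-q)q^k\nu(y)^k=\frac1{1+m(1-\nu(y))}.$$
Since $\beta(h)=1$, multiplying (A.5) by $m\alpha$ yields (b).

*Statement (b) for smaller sets implies (a).* Condition on the spine $\gamma$, of length $j$ and size $z$. Let $W_i,Y_i,\alpha_i,\beta_i$ refer to its $j-1$ attached walks, and put $K=e^{\mu z}$. By the identity in (A.3), it suffices to show that
$$Z:=E\Big[g\big(z+\max_iY_i\big)\prod_iW_i\Big]\le e^{\kappa(\gamma)}.$$

By (A.3) and $g\ge1$, we have $g(z+\max_iY_i)\le K\prod_ig(Y_i)$. Independence and (A.4) give $Z\le K$. This settles the case $2z\ge h$, in which $e^{\kappa(\gamma)}=K$.

Now let $2z<h$, and write $\bar\beta=\prod_i\beta_i$. By independence, $Z=J\prod_i\alpha_i$, where
$$J=g(z)+\int_0^hg'(y+z)\,(1-\bar\beta(y))\,dy .$$
The inequality of arithmetic and geometric means for the $j$ numbers $J,K\alpha_1,\dots,K\alpha_{j-1}$ gives
$$K^{j-1}Z\le\Big(\frac{J+K\sum_i\alpha_i}{j}\Big)^j. \tag{A.6}$$
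By (b) and $1/\beta_i-1\ge-\ln\beta_i$, we have $\sum_i\alpha_i\le j-1+\int_0^hg'(y)\ln\bar\beta(y)\,dy$. Hence
$$J+K\sum_i\alpha_i\le(j-1)K+g(z)+cK\int_0^he^{\mu y}\Big[p(y+z)^2(1-\bar\beta(y))+p(y)^2\ln\bar\beta(y)\Big]dy .$$

To bound the bracket, note that for $0\le u\le v$ and $0<\beta\le1$,
$$v^2(1-\beta)+u^2\ln\beta\le2(v-u)^2 .$$
This is clear for $u=0$. Otherwise the left side is largest at $\beta=u^2/v^2$, where it equals $v^2-u^2-2u^2\ln(v/u)$. The bound then follows from $\ln(1+x)\ge x-x^2/2$ for $x\ge0$.

Put $\Delta(y)=p(y+z)-p(y)$. Since $p$ vanishes on the negative axis, $g(z)=1+cK\int_{-z}^0e^{\mu y}\Delta(y)^2dy$. We obtain
$$J+K\sum_i\alpha_i\le(j-1)K+1+2cK\int_{-\infty}^{\infty}e^{\mu y}\Delta(y)^2\,dy .$$
The quantity $h\Delta(y)$ is the length of $[y,y+z]\cap[0,h]$. So $0\le\Delta\le z/h$ and, by Fubini's theorem,
$$\int_{-\infty}^\infty e^{\mu y}\Delta(y)\,dy=\frac{1-K^{-1}}{\mu}\int_0^h\frac{e^{\mu v}}{h}\,dv\le\frac{1-K^{-1}}{\mu}\int_0^h\frac{2v}{h^2}e^{\mu v}\,dv=\frac{1-K^{-1}}{c}.$$
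The inequality holds because $e^{\mu v}$ is increasing. Therefore
$$J+K\sum_i\alpha_i\le(j-1)K+1+\frac{2(K-1)z}{h}=K\Big[j-(1-K^{-1})\Big(1-\frac{2z}h\Big)\Big].$$
Substituting into (A.6) gives $Z\le e^{\kappa(\gamma)}$.

When $|U|=1$, the only possible spine is a self-loop with no attached walks, so this step also starts the induction. □
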